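# Dominance of Marginal States in the Sherrington–Kirkpatrick Model up to the Boltzmann Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the local minima of the Thouless–Anderson–Palmer free energy of the zero-field Sherrington–Kirkpatrick model that satisfy Plefka's criterion, at any temperature $0<T<T_c$. We weight them by $e^{-u\beta F_{\rm TAP}}$ with any $u\le 1$, which includes the plain count and the Boltzmann weight. We prove that for every $\delta>0$, outside an exponentially unlikely set of couplings, the minima with Hessian at least $\delta$ carry an exponentially small fraction of the total weight. The result is quenched and assumes no replica Ansatz, so it also covers the regime where the states are correlated. The proof shows that dominance of stable minima would force a solution of the BRST-symmetric cavity equations with nonnegative complexity inside a cluster. For $u\le1$ no such solution exists, whatever the pattern of replica symmetry breaking.

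## I. Introduction

The metastable states of a mean field glass are local minima of a free energy functional of the magnetizations [1]. Some have curvature of order one in every direction and survive small perturbations. Others are marginal: their smallest curvature vanishes as the system grows. Which kind prevails determines whether the ordinary cavity method applies, and whether the Becchi–Rouet–Stora–Tyutin (BRST) symmetry of the counting problem is broken.

Müller, Leuzzi and Crisanti [2] built their description of the Sherrington–Kirkpatrick (SK) model on the thesis that marginal states prevail at every free energy. The evidence came from the annealed count of Bray and Moore [3], in which a vanishing eigenvalue had been found [4]. That count fails below a free energy $f^\star$, where the states become correlated. In that range the BRST-symmetric solutions that had been examined were unphysical [5], and Ref. [2] asked whether the symmetry stays broken throughout. De Chirico and Leuzzi [6] recently solved the quenched two-group equations and found, within the replica method, that it does.

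Rigorous work on the Thouless–Anderson–Palmer (TAP) landscape has treated the determinant in the annealed count [7], and annealed counts and upper deviations for a generalized TAP functional [8]. The closest result we know is due to Pei [9]. Under a marginality hypothesis, he shows that a fixed stability margin has an exponential cost at free energies reached only by rare samples. These works do not decide which states prevail in a typical sample.

Here we decide this for every $0<T<T_c$ and every Monasson parameter [10] $u\le1$ (called $m$ in Ref. [2]). We never compute the complexity. We suppose that stable states dominate and derive a contradiction. Stable states survive the addition of spins, so the cavity method [11] can be made rigorous for them. This is a precise form of the heuristic link between robustness and the BRST identities [5]. Their hierarchical organization then produces arbitrarily many equidistant states, and a first moment bound shows that these cannot exist. The use of many equidistant replicas is borrowed from Subag [12]. The sign in the last step comes from a crossing property of the Parisi equation discovered by Lopatto [13].

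Sec. II states the results. Sec. III passes from positive Hessians to macroscopic wells, and Sec. IV bounds the number of equidistant wells. Sec. V derives the cavity equations, and Sec. VI excludes their solutions. Secs. VII and VIII discuss what remains open and conclude. Technical estimates are in the appendices.

## II. Stable and marginal states

### A. The ensemble of states

Fix $\beta>1$. The matrix $J$ is symmetric with zero diagonal, and its entries above the diagonal are independent centered Gaussians of variance $1/N$. For $m\in[-1,1]^N$ let $q(m)=|m|^2/N$ and

$$F(m)=\beta F_{\rm TAP}(m)=-\frac\beta2\, m\cdot Jm+\sum_i f_0(m_i)-\frac{N\beta^2}4\big(1-q(m)\big)^2,$$

where $f_0(a)=\frac{1+a}2\log\frac{1+a}2+\frac{1-a}2\log\frac{1-a}2$. Write $f(m)=F(m)/N$ and ${\rm tr}=N^{-1}{\rm Tr}$. The gradient and Hessian are

$$\nabla F=\tanh^{-1}m-\beta Jm+\beta^2(1-q)m,\qquad H=\Lambda^{-1}+W,$$

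$$\Lambda={\rm diag}(1-m_i^2),\qquad W=\beta^2(1-q)-\beta J-\frac{2\beta^2}N mm^T .$$

A *state* is a point of $(-1,1)^N$ with $\nabla F=0$ and $H>0$ that satisfies Plefka's criterion [14],

$$x_P(m)=1-\beta^2\,{\rm tr}\,\Lambda^2\ge0 .$$

It is *$\delta$-stable* if $H\ge\delta$. Given a function $\psi$, the *weight* of $m$ is $e^{-N\psi(f(m))}$. Monasson's ensemble is $\psi(f)=uf$. Let $Z_\delta$ be the total weight of the $\delta$-stable states, so that $Z_0$ is the weight of all states.

### B. Prevalence of marginal states

**Theorem 1.** *Let $\beta>1$, $\delta>0$, and let $\psi\in C^1(\mathbb R)$ satisfy $\psi'\le1$. There is $c>0$ such that, for all large $N$,*

$$\mathbb P\big(Z_\delta\le e^{-cN}Z_c\big)\ge1-e^{-cN}.$$

In particular $Z_\delta\le e^{-cN}Z_0$. In a typical sample that has states, a state drawn according to its weight therefore has smallest Hessian eigenvalue tending to zero.

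The freedom in $\psi$ gives a statement at fixed free energy. Suppose that a typical sample has at most $e^{N\psi(f)+o(N)}$ states in each window $[f,f+1/N]$. Then it has at most $e^{N(\psi(f)-c)+o(N)}$ that are $\delta$-stable. Stable states are thus exponentially outnumbered wherever such a $\psi$ touches the complexity curve from above.

### C. The BRST-symmetric equations

Let $q\in(0,1]$ and $u\le1$, and let $\zeta$ be a probability measure on $[0,q]$. Set $x(s)=u\,\zeta([0,s])$. Define $\Phi(s,h)$ and a diffusion $X_s$ by

$$\partial_s\Phi+\frac{\beta^2}2\big(\Phi''+x\,\Phi'^2\big)=0,\qquad \Phi(q,h)=\log\cosh h,$$

$$dX_s=\beta^2x(s)\,\Phi'(s,X_s)\,ds+\beta\,dB_s,\qquad X_0=0. \tag{1}$$

For step functions $x$ the first equation is solved by Gaussian integrals. One has $|\Phi'|\le1$ and $0<\Phi''\le1$, and higher derivatives are bounded uniformly in $\zeta$. All these objects extend continuously to general $\zeta$ [15]. The proofs, by the maximum principle, work for either sign of $x$.

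The process $\Phi'(s,X_s)$ is a martingale. Put $\Gamma(s)=\mathbb E\,\Phi'(s,X_s)^2$. Then $\Gamma(0)=0$, and Itô's formula gives

$$\Gamma'=\beta^2\,\mathbb E\,\Phi''^2,\qquad \Gamma''=\beta^4\,\mathbb E\big[\Phi'''^2-2x\,\Phi''^3\big]\ \text{ a.e.} \tag{2}$$

We call $(q,u,\zeta)$ a *stable symmetric solution* if

$$\Gamma(s)=s\ \text{ on }\ {\rm supp}\,\zeta\cup\{q\},\qquad \Gamma'(q)<1. \tag{3}$$

These are the quenched equations of Ref. [2] with the soft mode order parameters set to zero, together with the strict Plefka inequality.

By (3), $q$ is not an accumulation point of ${\rm supp}\,\zeta$. Let $q_1$ be the largest point of ${\rm supp}\,\zeta\setminus\{q\}$, with $q_1=0$ if there is none. On $(q_1,q)$ the function $x$ has a constant value $x_1$. Define

$$\Sigma_{\rm top}=\frac{\beta^2x_1^2}2\int_{q_1}^q\big(s-\Gamma(s)\big)\,ds. \tag{4}$$

We will see that this is the complexity of states inside a smallest cluster.

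**Theorem 2.** *Every stable symmetric solution with $u\le1$ has $x_1>0$ and $\Sigma_{\rm top}<0$.*

*Conventions.* "Whp" means with probability tending to one. Constants $C,c$ do not depend on $N$. Two points are *close* if their distance is $o(\sqrt N)$. We have $\|J\|\le5$ with probability at least $1-e^{-2N}$. On that event, close points have the same $q$, $f$ and $x_P$ up to $o(1)$, and hence the same weight up to a factor $e^{o(N)}$. Since $f$ is then bounded, we may take $\psi$ to be Lipschitz.

## III. From stable minima to macroscopic wells

### A. The free energy Hessian

Consider $H=\Lambda^{-1}+W$, with $\Lambda$ diagonal, $0\le\Lambda\le1$, and $W$ symmetric of bounded norm. An entry $\Lambda_i=0$ means that coordinate $i$ is deleted. Put $\chi=H^{-1}=(1+\Lambda W)^{-1}\Lambda$. Then $(1+\Lambda W)^{-1}=1-\chi W$, and for two such matrices

$$\tilde\chi-\chi=(1-\chi W)(\tilde\Lambda-\Lambda)(1-\tilde W\tilde\chi)-\chi(\tilde W-W)\tilde\chi. \tag{5}$$

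We use two facts from linear algebra.

**(L1)** If $H\ge\delta$ and $\kappa=\|\tilde\Lambda-\Lambda\|+\|\tilde W-W\|$ is small enough, then $\tilde H\ge\delta/2$. Moreover $\chi$ and $N^{-1}\log\det(1+\Lambda W)$ change by at most $C\kappa$. This follows by applying (5) along the segment joining the two pairs.

**(L2)** Suppose a symmetric block matrix has first diagonal block at least $a>0$, off-diagonal block of norm at most $C$, and Schur complement of the first block at least $1/2$. Then it is at least $c(a,C)>0$.

**Lemma 1.** *For each $\delta>0$ there is $p>0$, and for each $\delta,\varepsilon>0$ there is $K$, such that the following holds with probability at least $1-e^{-N}$ for large $N$. Let $\beta^2{\rm tr}\Lambda^2\le1$ and $W=\beta^2{\rm tr}\Lambda-\beta J-ww^T$ with $|w|^2\le2\beta^2$. Whenever $H\ge\delta$:*

*(a) $\beta^2{\rm tr}\Lambda^2\le1-p$;*

*(b) $|{\rm tr}\chi-{\rm tr}\Lambda|\le\varepsilon$ and $\big|N^{-1}\log\det(1+\Lambda W)-\frac{\beta^2}2({\rm tr}\Lambda)^2\big|\le\varepsilon$;*

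*(c) no $K$ unit vectors with disjoint supports all satisfy $v\cdot(\chi-\Lambda)v>\varepsilon$.*

Here $\Lambda$ and $w$ may depend on $J$. The proof is in Appendix A.

By a diagonal argument there is an event of probability at least $1-e^{-N/2}$ on which $\|J\|\le5$ and Lemma 1 holds for each fixed $\delta,\varepsilon$ once $N$ is large. We call such $J$, and their principal submatrices, *regular*.

### B. Removing and adding spins

For $U\subset[N]$ with $|U^c|=o(N)$, let $F_U$ be the restriction of $F$ to vectors vanishing outside $U$. It depends only on $J_{UU}$. All balls below are intersected with the cube.

An *$r$-well* of $U$ is a critical point $m$ of $F_U$ such that $x_P(m)\ge r$ and $\nabla^2F_U\ge r$ within distance $r\sqrt N$ of $m$. When $U$ is not mentioned, $U=[N]$. Distinct $r$-wells are at least $r\sqrt N$ apart.

Strong convexity, and the infinite slope of $f_0$ at $\pm1$, give the following criterion.

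**(W)** Suppose $x_P(m)\ge r$, $\nabla^2F_U\ge r$ within distance $r\sqrt N$ of $m$, and $\nabla F_U(m)\cdot(m'-m)\ge-o(N)$ for all $m'$ in the cube. Then the minimizer of $F_U$ on that ball is an $r/2$-well close to $m$.

In particular, let $J$ be regular. If we delete $o(N)$ spins, or change $J$ by $o(1)$ in operator norm, the $r$-wells map injectively to close $r/3$-wells. Adding spins is harder, because the Onsager term must cancel the reaction of the other spins.

**Lemma 2.** *For each $r>0$ there are $r'\in(0,r/2]$ and $c>0$ with the following property. Fix a regular $J_{UU}$ and an $r$-well $\alpha$ of $U$. With conditional probability at least $1-e^{-cN}$, the full Hessian is at least $r'$ within distance $r'\sqrt N$ of $\alpha$.*

The proof is in Appendix B. When the conclusion holds we call $\alpha$ *good*. For regular $J$, the gradient $\nabla F(\alpha)$ is supported on $U^c$ and has norm $O(\sqrt N)$. So (W) applies, and a good $\alpha$ is close to an $r'/2$-well of every $V\supset U$.

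### C. Consequences of stable dominance

From now on we suppose that Theorem 1 fails. Then there are $c_N\to0$ such that, along a subsequence,

$$\mathbb P\big(Z_\delta>e^{-c_NN}Z_{c_N}\big)>e^{-c_NN}. \tag{6}$$

We pass to further subsequences freely.

**Proposition 3.** *Under (6) there are $r>0$, $q$, $\bar f$ and numbers $L_N$ such that:*

*(i) whp the $r$-wells with $(q(m),f(m))=(q,\bar f)+o(1)$ have total weight at least $e^{L_N-o(N)}$;*

*(ii) for each fixed $r'>0$, whp the $r'$-wells have total weight at most $e^{L_N+o(N)}$.*

*Proof.* Let $J$ be regular. Two $\delta$-stable states differ by at least a constant $\kappa_0$ in some coordinate, since otherwise (L1) makes $F$ strictly convex between them. Hence $|\log Z_\delta|\le CN$ whenever $Z_\delta>0$. We can therefore choose $L_N$ and a set $E_N$ of regular matrices, of probability $e^{-o(N)}$, on which

$$Z_\delta\ge e^{L_N},\qquad Z_{c_N}\le e^{L_N+o(N)}.$$

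By Gaussian concentration, whp $J$ is within $o(1)$ in operator norm of any given set of probability $e^{-o(N)}$. Transporting the $r'$-wells of $J$ to a nearby matrix in $E_N$ proves (ii).

For (i) the difficulty is that a $\delta$-stable state may be destabilized by changing a few magnetizations. We remove the responsible sites.

*Step 1: anomalous vectors.* For a $\delta$-stable $m$ and a small constant $\kappa$, put

$$\hat\Lambda=\min(\Lambda+\kappa,1),\qquad \hat W=\beta^2{\rm tr}\hat\Lambda-\beta J-2\beta^2mm^T/N .$$

By (L1) and Lemma 1(a), this pair satisfies the hypotheses of Lemma 1 with $\delta/2$. Call a unit vector $v$ *anomalous* if $v\cdot(\hat\chi-\hat\Lambda)v>\kappa^2/2$. Let $t_j(m)$ be the least size of a set carrying $j$ disjointly supported anomalous vectors. Then $t_0=0$, and $t_K=\infty$ by Lemma 1(c).

Classify states by $(t_1,\dots,t_K)$ and by $q(m),f(m)$ to precision $1/N$. There are polynomially many classes. So one deterministic class has weight at least $e^{L_N-o(N)}$ with probability $e^{-o(N)}$. We may assume that its values of $q$, $f$ and $t_j/N$ converge.

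Let $k$ be the last index with $t_k=o(N)$. Each state of the class has a set $S$ realizing $t_k$. There are $e^{o(N)}$ possible sets, so we may fix $S$ as well. For some $\varepsilon_0>0$, no set $T\subset S^c$ with $|T|\le\varepsilon_0N$ carries an anomalous vector, because that would give $t_{k+1}\le t_k+|T|$.

*Step 2: convexity off $S$.* For such $T$ we have $\hat\chi_{TT}\le\hat\Lambda_T+\kappa^2/2$. Since $\hat\Lambda\ge\kappa$, the Schur complement $(\hat\chi_{TT})^{-1}$ is at least $\hat\Lambda_T^{-1}-1/2$. Replace $\hat\Lambda_i$ by $1$ for $i\in T$. By (L2), the resulting matrix $\hat H^{(T)}$ is at least a constant $c_1>0$ that does not depend on $\kappa$.

Let $|m'-m|\le r_1\sqrt N$, and take $T=\{i\notin S:|m_i'-m_i|>\kappa/2\}$. For small $r_1$ we have $|T|\le\varepsilon_0N$. On the coordinates in $S^c$,

$$H(m')\ge\hat H^{(T)}-C(\kappa+r_1)\ge c_1/2,$$

provided $\kappa$ was chosen small enough. By (W), $m$ is close to an $r_2$-well $\alpha$ of $S^c$, for a fixed $r_2>0$.

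Only $e^{o(N)}$ states lead to the same $\alpha$. Indeed, rounding $2(m-\alpha)/\kappa_0$ maps them injectively to integer vectors of squared norm $o(N)$.

*Step 3: restoring the spins.* With probability $e^{-o(N)}$, the matrix $J_{S^cS^c}$ is thus regular and has $r_2$-wells with the required $(q,f)$ and total weight at least $e^{L_N-o(N)}$. Condition on it. By Lemma 2, with conditional probability at least $1/2$, good wells carry half of this weight. They extend to distinct wells of the full system. So the event in (i) has probability at least $e^{-o(N)}$. Gaussian concentration raises this to whp, at the cost of dividing $r$ by $3$. ∎

Plefka's criterion gives $\beta(1-q)\le1$, so $q>0$. We set $u=\psi'(\bar f)\le1$.

## IV. Counting equidistant states

The *profile* of $m^1,\dots,m^n$ is the measure $N^{-1}\sum_i\delta_{(m_i^1,\dots,m_i^n)}$. Call a measure on $[-1,1]^n$ *$r$-forbidden* if it has a weak neighborhood that whp contains the profile of no $n$-tuple of $r$-wells. By the Lindelöf property, countably many such neighborhoods cover all $r$-forbidden measures.

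Let $R$ be an $n\times n$ ultrametric overlap matrix with entries in $[0,q]$ and diagonal $q$. Let $X^1,\dots,X^n$ solve (1), where the Brownian motions driving $X^\ell$ and $X^{\ell'}$ agree until time $R_{\ell\ell'}$ and are independent afterwards. Write $\mu_R$ for the law of $(\tanh X^\ell_q)_{\ell\le n}$. It is continuous in $R$.

**Proposition 4.** *Take a stable symmetric solution with $\Sigma_{\rm top}<0$, and let all off-diagonal entries of $R$ equal $q_1$. If $n$ is large enough, $\mu_R$ is $r$-forbidden for every $r>0$.*

*Proof. Step 1: a first moment bound.* Let $J$ be regular, and let $\gamma_\varepsilon$ be the density of $\mathcal N(0,\varepsilon^2)^{\otimes N}$. For small $\varepsilon$, the image under $\nabla F$ of the ball of radius $2\varepsilon\sqrt N/r$ around an $r$-well contains the centered ball of radius $2\varepsilon\sqrt N$. In the variables $h=\tanh^{-1}m$ the Jacobian is $\det(1+\Lambda W)$, which Lemma 1(b) controls. So if some tuple of $r$-wells has its profile near $\mu_R$, then

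$$2^{-n}\le e^{Nn[\beta^2(1-q)^2/2+\eta]}\int_{\mathcal D}\prod_{\ell\le n}\gamma_\varepsilon\big(\nabla F(\tanh h^\ell)\big)\,dh. \tag{7}$$

Here $\mathcal D$ is the deterministic set of arrays with $|h^\ell|^2\le CN$ and profile near $\mu_R$. The error $\eta$ tends to zero as $\varepsilon$ and the neighborhood shrink.

Let $\nu$ be the law of $(X_q^\ell)_{\ell\le n}$, and let ${\rm Ent}$ denote differential entropy. Sanov's theorem for the reference density $2^{-n}e^{-\|h\|_1}$ gives ${\rm Vol}(\mathcal D)\le e^{N({\rm Ent}\,\nu+\eta)}$. We use here that the second moment bound makes averages of continuous functions of linear growth continuous in the profile.

Let $\mathsf M$ be the $N\times n$ matrix of magnetizations, and let $Q=\mathsf M^T\mathsf M/N$. The expectation of the integrand in (7) is the density of $\beta J\mathsf M+\varepsilon\Xi$, with $\Xi$ standard Gaussian, at the point $\mathsf Y$ with columns $h^\ell+\beta^2(1-Q_{\ell\ell})m^\ell$. Its covariance form is

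$$\mathcal C(\Theta)=\beta^2\,{\rm Tr}(\Theta Q\Theta^T)+\frac{\beta^2}N{\rm Tr}\big[(\mathsf M^T\Theta)^2\big]+\big(\varepsilon^2+O(1/N)\big)|\Theta|^2 .$$

Also $\mathcal C\ge\varepsilon^2$. Restricting to $\mathsf M^T\Theta=0$ and using interlacing gives $\det\mathcal C\ge\varepsilon^{2n^2}\det(\beta^2Q)^{N-n}$.

For any $\Theta$, the density is at most $\det(2\pi\mathcal C)^{-1/2}\exp[-\Theta\cdot\mathsf Y+\mathcal C(\Theta)/2]$. Take rows $\Theta_i=\theta(h_i)$ with $\theta$ bounded and continuous. Up to an arbitrarily small error, the exponential rate of the expectation of the right side of (7) is at most

$$\mathcal S_n=\frac{n\beta^2}2(1-q)^2+{\rm Ent}\,\nu-\frac12\log\det(2\pi\beta^2R)-\mathbb E\,\theta\cdot y+\frac{\beta^2}2\Big(\mathbb E\,\theta\cdot R\theta+{\rm Tr}\big[(\mathbb E\,m\theta^T)^2\big]\Big). \tag{8}$$

Here $h\sim\nu$, $m=\tanh h$ and $y=h+\beta^2(1-q)m$. By approximation, any $\theta\in L^2(\nu)$ may be used. It remains to make $\mathcal S_n$ negative.

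*Step 2: evaluation.* Put $x=x_1$, $\Delta=q-q_1$, $\tau=\beta^2\Delta$ and $\bar X=X_{q_1}$. Given $\bar X$, the $h^\ell$ are independent with density

$$(2\pi\tau)^{-1/2}\,e^{-(h-\bar X)^2/2\tau}\,(\cosh h)^x\,e^{-x\Phi(q_1,\bar X)}.$$

For one replica, write $\langle\cdot\,;\cdot\rangle$ for the mean conditional covariance. Differentiating in $\bar X$ and using (3) gives

$$\bar\chi:=\mathbb E\,\Phi''(q_1,\bar X)=1-q+x\Delta,$$

$$\langle m;m\rangle=\Delta,\qquad\langle h;m\rangle=\tau\bar\chi,\qquad\langle h;h\rangle=\tau+\tau^2x\bar\chi .$$

Let $\theta_0=h/\tau-xm/2$, and choose $\theta^\ell=\theta_0^\ell-n^{-1}\sum_{\ell'}\theta_0^{\ell'}$. One checks that $y=\tau\theta_0+\beta^2\langle m;\theta_0\rangle m$. Hence the terms of (8) containing $\theta$ add up to

$$-\frac{n-1}2\langle\theta_0;y\rangle=-\frac{n-1}2\Big[1+\beta^2(1-q)^2+\frac{\tau x}2(\bar\chi+1-q)\Big].$$

The sum $\sum_\ell h^\ell$ is a sufficient statistic for $\bar X$. It has variance $O(n^2)$, and its conditional entropy is at least ${\rm Ent}(h|\bar X)$. So the mutual information between $\bar X$ and $(h^\ell)$ is $O(\log n)$, and ${\rm Ent}\,\nu=n\,{\rm Ent}(h|\bar X)+O(\log n)$.

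We have $\mathbb E[h-\bar X|\bar X]=\tau x\Phi'(q_1,\bar X)$ and $\frac d{ds}\mathbb E\Phi(s,X_s)=\beta^2x\Gamma(s)/2$. Therefore

$${\rm Ent}(h|\bar X)=\frac12\log(2\pi\tau)+\frac12\big(1+\tau x\bar\chi+\tau x^2q_1\big)-\frac{\beta^2x^2}2\int_{q_1}^q\Gamma .$$

Finally $\log\det(2\pi\beta^2R)=n\log(2\pi\tau)+O(\log n)$. Collecting terms,

$$\lim_{n\to\infty}\frac{\mathcal S_n}n=\frac{\tau x^2}2\Big(q_1+\frac\Delta2\Big)-\frac{\beta^2x^2}2\int_{q_1}^q\Gamma=\Sigma_{\rm top}<0 .$$

Markov's inequality in (7) finishes the proof. ∎

## V. Cavity method for dominant stable states

### A. Selecting the states with a subsystem

A cutoff on stability depends on the couplings of the cavity spin and would bias its field. We therefore impose stability only on a subsystem. Dominance will show that the excluded spins are still representative of the whole.

Take $r$ from Proposition 3, and let $r'$ be the constant of Lemma 2 for $r/3$. Let $\ell_N=o(N)$, with $\ell_N\ge N^{3/4}$, bound the errors in the exponents of (i) and of (ii) for $r'/2$. Put

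$$M=\lceil\sqrt{N\ell_N}\,\rceil,\qquad I=\{1,\dots,M\},\qquad U=I^c .$$

Let $\mathcal A$ be the set of $r/3$-wells of $U$ with $(q(\alpha),f(\alpha))=(q,\bar f)+o(1)$. The window is taken wide enough to contain the restrictions of the wells in (i).

For $V\supset U$, let $F^V(\alpha)$ be the minimum of $F_V$ within distance $r'\sqrt N$ of $\alpha$, attained at $m^V(\alpha)$. Define a probability measure on $\mathcal A$ by

$$G_V(\alpha)\propto\exp\Big[-N\psi\big(F^V(\alpha)/N\big)+N^{1/3}\sum_{p\ge1}2^{-p}\lambda_p\,g_p(\alpha)\Big].$$

The $g_p$ are independent centered Gaussian processes with covariance $(\alpha\cdot\alpha'/|\alpha||\alpha'|)^p$. The numbers $\lambda_p\in[1,2]$ are chosen below. For $V=[N]$ we write $G$ and $m(\alpha)$.

Let $\mathsf G$ be the normalized weight on all $r'/2$-wells. Its law is invariant under permutations of the sites. For a polynomial $\phi$ in $n$ variables and $\varepsilon>0$, let $D$ be the set of $n$-tuples whose averages of $\phi$ over $I$ and over $[N]$ differ by more than $\varepsilon$. Hoeffding's inequality for sampling without replacement, followed by Markov's inequality, gives whp

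$$\mathsf G^{\otimes n}(D)\le e^{-cM}. \tag{9}$$

We now have countably many events that hold whp:

- regularity of $J$, and statements (i) and (ii);
- inequality (9), for all $n$ and all rational $\phi,\varepsilon$;
- the absence of profiles of $r'/2$-wells in each of the neighborhoods covering the $r'/2$-forbidden measures.

Fix a sequence of regular matrices $J_{UU}$ for which each of these has conditional probability tending to one. From now on all probabilities are conditional on this choice, and $\mathcal A$ is deterministic and nonempty.

The measure $G_U$ is independent of the rows in $I$, so Lemma 2 gives $\mathbb E\,G_U(\text{not good})\le e^{-cN}$. For regular $J$ we have $F^V(\alpha)=F(\alpha)+o(N)$ for every $\alpha$. Hence whp

$$G_V(\text{not good})\le e^{-cN/2}. \tag{10}$$

The map $\alpha\mapsto m(\alpha)$ sends the good wells injectively to $r'/2$-wells. Every well in (i) equals $m(\alpha)$ for some $\alpha\in\mathcal A$. Thus, without the Gaussian perturbation, $G\le e^{2\ell_N}\mathsf G$ on good wells. Whp the perturbation raises the probability of a given set of $n$-tuples by at most $e^{O(\ell_N)}$: apply Markov's inequality to the numerator and Jensen's to the denominator. Since $M\gg\ell_N$, (9) and (10) yield

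$$\mathbb E\,G^{\otimes n}\big((m(\alpha^1),\dots,m(\alpha^n))\in D\big)\to0. \tag{11}$$

This is the step that uses dominance.

### B. Free energy shift

Let $V=[N]\setminus\{1,2\}$, $\tilde m=m^V(\alpha)$, and $Y_j(\alpha)=\beta(J\tilde m)_j$ for $j=1,2$. Given $J_{VV}$, the $Y_j$ are independent Gaussian processes, and they are independent of $G_V$. We claim that for $\alpha$ drawn from $G_V$, in probability,

$$F^{[N]}(\alpha)-F^V(\alpha)=-\sum_{j=1,2}\log\cosh Y_j+o(1),\qquad m_j(\alpha)=\tanh Y_j+o(1). \tag{12}$$

We may assume that $\alpha$ is good and $J$ is regular. Give the two new spins magnetizations $a\in[-1,1]^2$, and put $v=\beta\sum_ja_jJ_{Vj}$. Then

$$F(m,a)=F_V(m)-v\cdot m+\sum_j\big[f_0(a_j)-f_0(0)\big]+\frac{\beta^2}2\big(1-q(m)\big)|a|^2-\beta J_{12}a_1a_2-\frac{\beta^2|a|^4}{4N}.$$

Let $\Lambda,W,\chi$ refer to $F_V$ at $\tilde m$. The vector $d=(1-W\chi)v$ is Gaussian with covariance $O(1/N)$. So $|d|=O(1)$ and $\|d\|_\infty=o(1)$, uniformly in $a$. Since $\Lambda d=\chi v$, the point $m^\circ=\tanh(\tanh^{-1}\tilde m+d)$ satisfies, in Euclidean norm,

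$$m^\circ=\tilde m+\chi v+o(1),\qquad\nabla F_V(m^\circ)=d+W\chi v+o(1)=v+o(1).$$

By strong convexity, the minimizer at fixed $a$ is $\tilde m+\chi v+o(1)$. The derivative of $\min_mF(m,a)-\sum_kf_0(a_k)$ with respect to $a_j$ is therefore

$$-Y_j-\beta^2\sum_ka_k\,J_{Vj}\cdot\chi J_{Vk}+\beta^2(1-q)a_j+o(1).$$

Now $J_{Vj}\cdot\chi J_{Vk}=\delta_{jk}\,{\rm tr}\chi+o(1)$, and ${\rm tr}\chi=1-q+o(1)$ by Lemma 1(b) and (L1). So the derivative is $-Y_j+o(1)$. Minimizing over $a$ gives (12).

Strong convexity also bounds the shift of a good well by $C+|Y_1|+|Y_2|$, which provides uniform integrability. The other wells have shift $o(N)$ and are negligible by (10). Hence $G$ is within $o(1)$, in expected total variation, of the probability measure proportional to

$$G_V(\alpha)\,\cosh^uY_1(\alpha)\,\cosh^uY_2(\alpha). \tag{13}$$

### C. Self-consistency equations

The logarithm of the normalization of $G_V$ is a $C\sqrt N$-Lipschitz function of standard Gaussians. Its fluctuations are thus $o(N^{2/3})$. This is the hypothesis of the perturbation theorem of Ref. [16], Sec. 3.2. So the $\lambda_p$ can be chosen, depending on $N$, such that the overlaps $\alpha^\ell\cdot\alpha^{\ell'}/N$ of samples from $G_V$ converge along a subsequence to an array $R$ obeying the Ghirlanda–Guerra identities:

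$$\text{Law}\big(R_{1,n+1}\,\big|\,(R_{\ell\ell'})_{\ell,\ell'\le n}\big)=\frac1n\zeta+\frac1n\sum_{\ell=2}^n\delta_{R_{1\ell}}. \tag{14}$$

Here $\zeta$ is the law of $R_{12}$. We use two standard results about such arrays.

1. The array is nonnegative and ultrametric. Its law is a continuous function of $\zeta$, and for finitely supported $\zeta$ it is that of a Ruelle cascade (Ref. [16], Ch. 2).
2. After the reweighting (13), the overlaps have the same limit law. Given $R$, the vectors $(Y_j(\alpha^\ell))_{\ell\le n}$, $j=1,2$, converge to independent copies of $(X_q^\ell)_{\ell\le n}$ [17].

For a finite cascade, the second result is the Bolthausen–Sznitman invariance: a level with parameter $\zeta([0,s])$ keeps the law of its weights, and its Gaussian increment is tilted by $e^{x(s)\Phi}$. The general case follows because reweighted averages are continuous in the law of the overlap array.

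The sites in $I$ are exchangeable under $\mathbb EG^{\otimes n}$. By (12), (13) and the second result, the average of $\phi$ over $I$ differs from $\mu_R(\phi)$ by $o(1)$ in mean square. By (11) the same holds for the average over $[N]$. This proves:

**Proposition 5.** *Under (6), for every $n$, the overlap matrix and profile of $m(\alpha^1),\dots,m(\alpha^n)$, sampled from $G$, converge jointly in law to $(R,\mu_R)$.*

Overlaps are moments of the profile. Taking $n=1,2$ gives $q=\Gamma(q)$ and $R_{12}=\Gamma(R_{12})$ almost surely. The wells satisfy $x_P\ge r'/2$, so

$$\Gamma'(q)=\beta^2\,\mathbb E\cosh^{-4}X_q\le1-r'/2 .$$

Thus $(q,u,\zeta)$ is a stable symmetric solution.

## VI. Inconsistency of the symmetric solutions

### A. Proof of Theorem 2

Suppose first that $x_1\le0$. Then $x\le0$ on $[0,q)$, and $\Gamma$ is convex by (2). Since $\Gamma(0)=0$ and $\Gamma(q)=q$, we get $\Gamma'(q)\ge1$, contrary to (3). Hence $0<x_1\le1$.

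We now use Lopatto's crossing property [13]. Appendix C proves the case we need.

**Lemma 6.** *If $0<x_1\le1$, then $\Gamma'''>0$ at every zero of $\Gamma''$ in $(q_1,q)$.*

The function $g(s)=\Gamma(s)-s$ vanishes at $q_1$ and $q$. It is positive just below $q$, because $g'(q)<0$. Suppose it were negative somewhere in $(q_1,q)$. Then $g'$ would take a negative, a positive and a negative value, in that order. So $\Gamma''$ would pass from positive to negative values, which Lemma 6 forbids. Hence $g\ge0$ and $\int_{q_1}^qg>0$, that is, $\Sigma_{\rm top}<0$. ∎

### B. Proof of Theorem 1

Assume (6), and take the solution found in Sec. V. By Theorem 2, $\Sigma_{\rm top}<0$ and $q_1\in{\rm supp}\,\zeta$. So $A=(q_1-\varepsilon,q_1]$ has $\zeta(A)>0$ for every $\varepsilon>0$.

We claim that for every $n$, with positive probability all overlaps among $n$ replicas lie in $A$. Argue by induction, and condition on this event for $n$ replicas. By (14),

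$$\mathbb P(R_{1,n+1}>q_1-\varepsilon)=\frac{\zeta(A)+\zeta(\{q\})+n-1}n>\zeta(\{q\})\ge\mathbb P(R_{\ell,n+1}=q\text{ for some }\ell\le n).$$

If the first event occurs and the second does not, ultrametricity puts all the new overlaps in $A$. This proves the claim.

Let $n$ be large, and let $\mu$ be the measure of Proposition 4. It is $r'/2$-forbidden, so it lies in one of the neighborhoods excluded in Sec. V A. But by the claim and Proposition 5, every neighborhood of $\mu$ contains the profile of a tuple of $r'/2$-wells with probability bounded away from zero. This contradiction shows that (6) is false. ∎

## VII. Outlook and open questions

Theorem 1 compares two families of states and does not assume that either is nonempty. At low temperature both are nonempty, as Appendix D shows. At any $\beta>1$, the case $\psi=0$ shows that a typical sample with one $\delta$-stable state has exponentially many states.

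We do not treat $u>1$. In the replica theory the range $u\le1$ already reaches equilibrium and so covers all free energies, but we have not proved this. The restriction is essential only in Lemma 6.

We also do not determine how many soft modes a dominant state has. Ref. [2] describes two scenarios below $f^\star$: an isolated soft mode, or a spectrum whose bulk reaches zero. The replica solution [6] favors the first. Our argument excludes only the absence of a soft mode.

## VIII. Conclusion

In the zero-field SK model at $0<T<T_c$, minima with a fixed stability margin are exponentially subdominant for every Monasson parameter $u\le1$, in all but exponentially few samples. The reason does not depend on how the states are correlated. A dominant family of stable states would obey the BRST-symmetric cavity equations, and these give its smallest clusters a negative complexity.

## Appendix A: Proof of Lemma 1

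Dropping $ww^T$ raises $H$. It changes $\log\det H$ by $O(1)$, and changes $\chi$ by a rank one matrix of norm at most $1/\delta$. Next, round the entries of $\Lambda$ up to positive multiples of a small $\kappa$ with $1/\kappa\in\mathbb N$. By (L1) this keeps $H\ge\delta/2$ and changes all quantities by $O(\kappa)$. There remain $\kappa^{-N}$ deterministic choices of $\Lambda$, with $\beta^2{\rm tr}\Lambda^2\le1+O(\kappa)$.

Fix a small $\eta>0$, and let $\mathcal G=(H-i\eta)^{-1}$. Let $\omega$ be the solution with ${\rm Im}\,\omega>0$ of

$$\omega=i\eta+\beta^2(g-{\rm tr}\Lambda),\qquad g={\rm tr}(\Lambda^{-1}-\omega)^{-1}.$$

The deformed semicircle law [18] gives, uniformly in $\Lambda$,

$$\|\mathbb E\mathcal G-(\Lambda^{-1}-\omega)^{-1}\|\to0,$$

$$\frac1N\mathbb E\log|\det(H-i\eta)|-{\rm Re}\Big[{\rm tr}\log(\Lambda^{-1}-\omega)+\frac{\beta^2g^2}2\Big]\to0 .$$

Both ${\rm tr}\,\mathcal G$ and the normalized log determinant concentrate at speed $N^2$. So they are near these values for all $\Lambda$ simultaneously.

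If $H\ge\delta/2$, then ${\rm Im}\,{\rm tr}\,\mathcal G\le4\eta/\delta^2$, and hence ${\rm Im}\,g\le5\eta/\delta^2$. Taking imaginary parts in the equation for $\omega$ gives

$$\beta^2\,{\rm tr}|\Lambda^{-1}-\omega|^{-2}=1-\frac\eta{{\rm Im}\,\omega}\le1-2p,\qquad 2p:=(1+5\beta^2/\delta^2)^{-1}.$$

The same equation can be written as

$$\omega\,\big[1-\beta^2\,{\rm tr}\,\Lambda(\Lambda^{-1}-\omega)^{-1}\big]=i\eta .$$

By Cauchy–Schwarz the bracket has modulus at least $p/2$ for small $\kappa$. Thus $|\omega|\le2\eta/p$, and $(\Lambda^{-1}-\omega)^{-1}=\Lambda+O(\eta)$. Since $\mathcal G=\chi+O(\eta)$, parts (a) and (b) follow.

For fixed orthonormal $v_1,\dots,v_K$, the sum $\sum_jv_j\cdot\mathcal Gv_j$ is $\beta\sqrt K/\eta^2$-Lipschitz in $J$ for the Frobenius norm. It deviates from its mean by $\varepsilon K/4$ with probability at most $e^{-cKN}$, where $c$ does not depend on $K$. Disjointly supported families have a net of mesh $\varepsilon\eta/16$ and size $K^NC^N$. For large $K$, a union bound gives for the original matrices

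$$\sum_jv_j\cdot(\chi-\Lambda)v_j\le\frac1\delta+K\Big(\frac\varepsilon2+O(\kappa+\eta)\Big)<\varepsilon K .$$

This is (c). ∎

## Appendix B: Proof of Lemma 2

Put $I=U^c$, and let $\Lambda,W,\chi$ refer to $F_U$ at $\alpha$. By Lemma 1(b) and (L1), ${\rm tr}\chi=1-q(\alpha)+o(1)$.

For a unit vector $a\in\mathbb R^I$, the vector $v=J_{UI}a$ has independent entries of variance $1/N$. The unit sphere of $\mathbb R^I$ has nets of size $e^{o(N)}$. Fix a small $\varepsilon$, and put $\varepsilon'=\sqrt{\varepsilon\log(1/\varepsilon)}$. Gaussian concentration shows that with probability at least $1-e^{-cN}$, for all unit $a$ and all $T$ with $|T|\le\varepsilon N$,

$$\|J_{II}\|\le\varepsilon,\quad|v|\le2,\quad v\cdot\chi v\le1-q(\alpha)+\varepsilon,\quad\big|\big((1-W\chi)v\big)_T\big|\le C\varepsilon'.$$

Let $|m-\alpha|\le r'\sqrt N$, with $r'$ small in terms of $\varepsilon$. Then $W$ changes by at most $\varepsilon$ in norm, and at most $\varepsilon N$ entries of $\Lambda$ change by more than $\varepsilon$. The block $H(m)_{UU}$ is at least $r/2$. By (5), its inverse $\tilde\chi$ satisfies $v\cdot\tilde\chi v\le1-q(\alpha)+C\varepsilon'$.

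Up to $o(1)$ in norm, $H(m)_{UI}=-\beta J_{UI}$ and $H(m)_{II}\ge1+\beta^2(1-q(\alpha))-C\varepsilon$. The Schur complement is therefore at least $1-C\varepsilon'\ge1/2$. Apply (L2), and decrease $r'$ if necessary. ∎

## Appendix C: The crossing property

The statement, the shape inequalities and the strategy of this appendix come from Ref. [13]. We use the time $t=\beta^2s$, and primes denote $\partial_h$. Put $\chi=\Phi''$ and $L=\partial_t+\frac12\partial_h^2+x\Phi'\partial_h$. Then $L\chi=-x\chi^2$ and $L\chi'=-3x\chi\chi'$. The maximum principle gives $\chi'\le0$ for $h\ge0$, at all times.

### 1. Backward inequalities

On the last interval, where $x=x_1$, define

$$z=-\frac{\chi'}{2\chi},\qquad y=x\chi,\qquad k=z'-y,\qquad P=zk-k' .$$

There $e^{x\Phi}$ is a Gaussian convolution of $\cosh^x$. Hence $\chi\ge ce^{-2|h|}$, while $\chi$ and its derivatives are $O(e^{-2|h|})$. So the four functions are bounded. With $\tilde L=L-2z\partial_h$, differentiation gives

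$$\tilde Lz=-2zy,\qquad\tilde Lk=(y+2k)k,\qquad\tilde LP=(y+5k)P-3zk^2 .$$

At the final time $z=\tanh h$, $k=(1-x)\chi\ge0$ and $P=3zk$. The maximum principle gives $k\ge0$. Hence $z'>0$, and $z>0$ for $h>0$. Since $P$ is odd, a second application gives $P\ge0$ for $h\ge0$.

### 2. Forward inequalities

By Girsanov's formula, $X$ has density $e^{x\Phi-V}$, where

$$e^{-V(t,h)}=\frac{e^{-h^2/2t}}{\sqrt{2\pi t}}\;\mathbb E\Big[\exp\Big(-\int_{[0,t]}\Phi(t',B_{t'})\,dx(t')\Big)\,\Big|\,B_t=h\Big].$$

Thus $V$ is even, and $V-h^2/2t$ has bounded derivatives. Since $dx\ge0$, Prékopa's theorem shows that $V$ is convex.

We also have $V'''\le0$ for $h\ge0$. For a step function $x$, each jump adds to $V$ a positive multiple of $\Phi$, and $\Phi'''\le0$ there. Between jumps the odd function $V'''$ solves

$$\partial_tV'''=\tfrac12(V''')''-V'(V''')'-3V''V''',$$

which preserves its sign. The general case follows by approximation in the formula for $V$.

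### 3. The crossing

Work on $h>0$, and put

$$\varrho=\chi^2e^{x\Phi-V},\qquad\varphi=2z^2-y,\qquad b=z-x\Phi'+V' .$$

Then $\varrho'/\varrho=-(3z+b)$ and $b'=k+V''\ge0$, so $b\ge0$. Also $y'=-2zy$ and $\varphi'=6zy+4zk>0$.

By (2), $\Gamma''=4\beta^4\mathcal I$ with $\mathcal I=\int_0^\infty\varrho\varphi\,dh$. Itô's formula gives

$$\frac{d\mathcal I}{dt}=\int_0^\infty\varrho\,\big[2(\varphi-k)^2-24yz^2+3y^2\big]\,dh .$$

Direct expansion shows that the bracket equals $2zP+\varphi\Psi+(\varrho E)'/\varrho$, where

$$\Psi=2k+\tfrac12\big(b^2-z^2-y-V''\big),\qquad E=\tfrac12b\varphi+2zk-3z^3+\tfrac92zy .$$

The total derivative integrates to zero, because $E$ is odd and $\varrho$ has Gaussian decay.

Suppose $\mathcal I=0$, and define $\sigma$ by $\varrho\sigma=\int_h^\infty\varrho\varphi$. Then $\sigma(0)=0$. Since $\varphi$ increases, $\sigma>0$ for $h>0$. Moreover

$$\big(\varrho(z-\sigma)\big)'=\varrho\,\vartheta,\qquad\vartheta=k-z^2-bz,\qquad\vartheta'\le zk-2z(y+k)<0 .$$

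The function $\varrho(z-\sigma)$ vanishes at $0$ and at $\infty$. It follows that $\sigma\le z$ and that $k(0)=\vartheta(0)>0$.

Integrate $\varrho\varphi\Psi$ by parts, using $\Psi'=2k'-zk+bb'-V'''/2$. This gives

$$\frac{d\mathcal I}{dt}=\int_0^\infty\varrho\,\Big[2(z-\sigma)P+\sigma\Big(zk+bb'-\frac{V'''}2\Big)\Big]\,dh .$$

Every term is nonnegative, and $\sigma zk>0$ for small $h>0$. This proves Lemma 6. ∎

## Appendix D: Stable states exist at low temperature

This appendix is not used in the proofs above. For some $\gamma>0$, whp there is $\sigma\in\{\pm1\}^N$ with $\sigma_i(J\sigma)_i\ge\gamma$ at all but $o(N)$ sites [19]. Fix a large $\beta$, and consider $m=\sigma-d$ with $|d|\le\beta^{-5}\sqrt N$.

The set $T=\{i:|d_i|>\beta^{-3}\}$ has at most $\beta^{-4}N$ elements. By a union bound, whp $\|J_{TT}\|\le C\beta^{-2}\sqrt{\log\beta}$ for all such sets. Off $T$ we have $\Lambda_i^{-1}\ge\beta^3/2$. So (L2) gives $H\ge c(\beta)>0$ on the whole ball. Also $x_P\ge1-4\beta^{-8}>0$ there.

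Splitting $d$ along $T$ gives $|d\cdot Jd|\le C\|d\|_1/\beta$. On the boundary of the ball $\|d\|_1\ge\beta^{-10}N/2$, and therefore

$$F(m)-F(\sigma)\ge(\beta\gamma-C\log\beta)\,\|d\|_1-o(N)>0 .$$

The minimizer on the ball is thus a $c(\beta)$-stable state.
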